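# Beyond the Accelerated Gradient Rate for Precision Matrix Estimation under Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The precision matrix of a totally positive ($\mathrm{MTP}_2$) Gaussian distribution is estimated by a sign-constrained log-determinant program. If the solution is a $p\times p$ matrix with condition number $\kappa$, accelerated gradient and splitting methods need $\tilde O(\kappa\log(1/\epsilon))$ operations on $p\times p$ matrices, and the guarantees for Newton-like methods are no better. We give a deterministic algorithm that needs $\tilde O(\kappa^{2/3}+\kappa^{1/2}\log(1/\epsilon))$ such operations and $\tilde O(p^2)$ memory. It starts from the identity and assumes neither sparsity nor strict complementarity. The algorithm replaces the Hessian by a Lyapunov operator, which total positivity makes an *M*-matrix. A new preconditioner then reduces sign-constrained problems for this operator to polylogarithmically many unconstrained ones. We also prove that $\Omega(\kappa^{1/3})$ operations of this kind are necessary, even from arbitrarily close to the solution.

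## 1 Introduction

A Gaussian distribution is $\mathrm{MTP}_2$ when its precision matrix has no positive off-diagonal entry, that is, when it is an *M*-matrix. Under this constraint the maximum likelihood estimator exists with very few observations [2, 3]. It is also a standard way to learn a graph from data [4].

Cai, Cardoso, Palomar and Ying [1] sought a solver that uses second-order information while doing only what a gradient method does: multiply, invert and mask $p\times p$ matrices. Their fast projected Newton-like (FPN) method scales the gradient by a submatrix of the inverse Hessian, and it performs very well in experiments. Its rate is established asymptotically and under strict complementarity. In terms of the condition number $\kappa$ of the solution, that rate gives $O(\kappa^2)$ iterations per digit. Ordinary acceleration, which ignores total positivity, gives $O(\kappa)$.

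This leaves open whether the structure of the problem allows any method of this kind to be provably faster than acceleration. We show that it does, by a polynomial factor.

### 1.1 Contributions

1. We solve the problem with $\tilde O(\kappa^{2/3}+\kappa^{1/2}\log(1/\epsilon))$ matrix operations (Theorem 4.3). To our knowledge, this is the first such bound that is sublinear in $\kappa$ and polylogarithmic in $p$ and $1/\epsilon$. It does not need the strict complementarity assumption that [1] identifies as a limitation.

2. We show how a submatrix of an inverse can be made into a provably good preconditioner. For every symmetric *M*-matrix $K$ and nonnegative diagonal $D$, a short weighted sum of shifted inverses of $K$ approximates $(K+D)^{-1}$ within logarithmic factors (Proposition 3.1).

3. We prove that $\Omega(\kappa^{1/3})$ matrix operations can be necessary to gain one digit, even when the support is known (Theorem 4.4). This makes precise the remark in [1] that superlinear convergence is substantially more expensive than an FPN step.

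**Notation.** The spectral norm is $\|\cdot\|$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The symbols $\le$ and $|\cdot|$, and products and quotients of vectors, are entrywise. $\mathcal Z$ is the set of symmetric matrices with nonpositive off-diagonal entries, and $\mathcal M^p$ is the set of its positive definite members. $\mathcal P_{\mathcal S}$ is the Frobenius projection onto $\mathcal S$. We write "poly" for $(p\kappa)^{O(1)}$, and $\tilde O$ hides powers of $\log(p\kappa)$.

## 2 Problem Formulation and Related Work

### 2.1 Problem formulation

Given a sample covariance matrix $S$, symmetric weights $\lambda_{ij}\ge0$ and a symmetric set $\mathcal E$ of forbidden edges, the problem of [1] is

$$X^\star=\arg\min_{X\in\Omega,\ X\succ0}\ -\log\det X+\operatorname{tr}(XS)+\sum_{i\ne j}\lambda_{ij}|X_{ij}|,\tag{1}$$

where $\Omega=\{X\in\mathcal Z: X_{ij}=0\text{ on }\mathcal E\}$. As for accelerated methods, we assume that $X^\star$ exists and that bounds $aI\preceq X^\star\preceq a\kappa I$ are given. Rescaling $S$ and $\lambda$, we take $a=1$. We also take $\kappa\ge8$ and $p\ge2$. Put
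$$\Sigma^\star=(X^\star)^{-1},\qquad \mathcal C=\{V:I\preceq V\preceq\kappa I\}.$$

Let $G_{ii}=S_{ii}$, let $G_{ij}=0$ on $\mathcal E$, and let $G_{ij}=\max(S_{ij}-\lambda_{ij},0)$ elsewhere. Define
$$\mathcal B=\{T=T^\top:\ T_{ii}=G_{ii},\ T_{ij}\ge G_{ij}\text{ for }i\ne j\}.$$
The optimality conditions [1, Theorem 4.1], together with $\Sigma^\star\ge0$, show that $\Sigma^\star\in\mathcal B$ and that $\Sigma^\star=G$ on the support of $X^\star$. Hence

$$\langle X^\star,T-\Sigma^\star\rangle\le0\qquad\text{for all }T\in\mathcal B.\tag{2}$$

We measure cost in *matrix operations* on $p\times p$ matrices. Each operation is one of the following:

- a product, transpose, inverse or function of a symmetric matrix, or the solution of a Lyapunov equation $WT+TW=Y$ with $W\succ0$;
- one scalar function applied entrywise to a bounded number of matrices.

The matrices $I$ and $\mathbf 1\mathbf 1^\top$ are available, vectors are stored as matrices, and arithmetic is exact. In the usual accounting each operation costs $O(p^3)$.

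### 2.2 Related work

Problem (1) has been solved by block coordinate descent [2, 4], a proximal point algorithm [5], gradient projection [6] and FPN [1]. The pISTA method [7] uses a similar preconditioner for the graphical lasso.

On $\mathcal C$ the Hessian has condition number at most $\kappa^2$, which governs proximal gradient methods [8]. After extending $-\log$ quadratically outside $[1,\kappa]$, acceleration [9] or optimally tuned Douglas–Rachford splitting [10] needs $O(\kappa\log(p\kappa/\epsilon))$ matrix operations. This is the best previous bound of this type that we know. Interior point methods depend logarithmically on $\kappa$, but they take polynomially many steps in $p$, each involving a system of order $p^2$.

Jambulapati et al. [11] spectrally approximate an *M*-matrix from its inverse, which covers the case where $S^{-1}$ is already feasible. The recent work [12] sparsifies the estimator after it has been computed. Obstacle problems for explicitly given Laplacians can be solved in nearly linear time [13]. Our operator has order $p^2$ and is accessed only through Lyapunov equations.

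We use several known ideas. The outer iteration is a proximal method of multipliers [14] with a changing metric. The preconditioner is in the spirit of fictitious domain methods [15] and subspace correction [16]. Its weights are shifted landscape functions [17], analyzed with the ground-state identity used in [18]. Monotone active-set iterations for *M*-matrices go back to [19], and continuation is used in [20] to find their scalings. The lower bound combines the tridiagonal example of [9] with parity constructions [21] and the algebraic view of walk refinement in [22].

## 3 Proposed Algorithm

The inverse Hessian at $W$ is $W\otimes W$. It has positive off-diagonal entries even when $W\in\mathcal M^p$. We use instead

$$K=W\otimes I+I\otimes W,\qquad KT=WT+TW.$$

The condition number of $W\otimes W$ relative to $K$ is only that of $W$. Moreover, $K$ is an *M*-matrix when $W$ is. Two difficulties remain: solving sign-constrained problems for $K$, and keeping $W$ an *M*-matrix while it approaches $X^\star$.

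### 3.1 Solving constrained Lyapunov problems

**Proposition 3.1.** *Let $K\succeq I$ be a symmetric M-matrix of any order, and let $v>0$ satisfy $Kv\ge0$. Let $A=K+D$, where $D$ is diagonal with entries in $[0,2^m]$. Put $w_m=\mathbf 1$ and $w_j=2^j\big((A+2^jI)^{-1}v\big)/v$ for $0\le j<m$. Define*
$$M_i=\sum_{j=i}^m\operatorname{diag}(w_j)\,(K+2^jI)^{-1}\operatorname{diag}(w_j).$$
*Then, for $0\le i\le m$,*
$$\frac{1}{11(m+1)}(A+2^iI)^{-1}\preceq M_i\preceq(m+2)(A+2^iI)^{-1}.$$

FPN multiplies an inverse by a zero-one mask. Here each scale has its own soft mask $w_j$, and $M_{i+1}$ is a good enough preconditioner to compute $w_i$. This leads to the following result. The proofs are in Appendices A.1 and A.2.

**Proposition 3.2.** *Let $W\in\mathcal M^p$ satisfy $I\preceq W\preceq3\kappa I$, and let $Y$ be symmetric. Let $T$ minimize $\frac12\langle T,KT\rangle-\langle Y,T\rangle$ over $\mathcal B$. Given $T_0$ and $r\ge\|T_0-T\|_F$, one can compute $T$ within $r/\mathrm{poly}$, for any fixed polynomial, with $\tilde O(1)$ matrix operations.*

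### 3.2 Penalizing the distance to the *M*-matrices

Fix $\eta=(p\kappa)^{-c}$ for a large absolute constant $c$, and let $L=4+4\log(1+\eta^{-3})=\tilde O(1)$. Put
$$n(x)=\eta+\tfrac12\big(\sqrt{x^2+\eta^2}-x\big),\qquad g(N,m)=N^2\log(1+m/N).$$
For symmetric $X$, define

$$\phi(X)=\max_{0\le u\le\eta^{-1}\mathbf 1}\ \sum_{i\ne j}g\big(n(X_{ij}),u_iu_j\big)-\sum_i\Big(X_{ii}u_i^2+\tfrac12u_i^4-2\eta u_i\Big).\tag{3}$$

**Proposition 3.3.** *The function $\phi$ is convex and nonnegative, its gradient is $L$-Lipschitz in the Frobenius norm, and $\phi(X^\star)\le2p\eta^2$. If $\|X\|_F\le\eta^{-1}$, then $\tilde O(1)$ matrix operations suffice to compute*

1. *$\nabla\phi(X)$ within $1/\mathrm{poly}$;*
2. *when $X\in\mathcal Z$, a symmetric $R\ge0$ with $X+R\in\mathcal M^p$ and $\|R\|_F\le\sqrt{2\phi(X)}+2\eta\sqrt p$.*

The proof is in Appendix A.3. The entrywise nonnegativity of the correction $R$ is essential for the exponent $2/3$.

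### 3.3 Computing the proximal step

The algorithm keeps an iterate $V\in\mathcal C$ and a metric $W\in\mathcal M^p$. For parameters $\delta,\rho,\beta$, define
$$\|\Delta\|_W^2=\operatorname{tr}(\Delta W^{-1/2}\Delta W^{-1/2}),\qquad \chi(X)=\phi(X)+\tfrac12\|X-\mathcal P_{\mathcal C}(X)\|_F^2,$$
$$\psi(X)=\max_{T\in\mathcal B}\ \langle X,T\rangle-\frac\delta\rho\operatorname{tr}\big((T-V^{-1})W(T-V^{-1})\big).$$
The proximal step is

$$\bar V=\arg\min_{X\succ0}\Psi(X),\qquad\Psi(X)=-\log\det X+\frac\delta\kappa\|X-V\|_W^2+\psi(X)+\beta\chi(X).\tag{4}$$

Let $\bar T=\nabla\psi(\bar V)$ be the maximizer in $\psi(\bar V)$, and put

$$H=\bar T-V^{-1},\qquad \bar Z=\bar V-\frac\delta\rho(WH+HW).\tag{5}$$

Optimality of $\bar T$ says that $\langle\bar Z,T-\bar T\rangle\le0$ for all $T\in\mathcal B$. In particular, $\bar Z\in\mathcal Z$.

In Algorithm 1, $c_0$ is a small absolute constant. "Compute" means to Frobenius accuracy $\sqrt\Phi\,(p\kappa)^{-c_1}$, for a large absolute constant $c_1$.

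> **Algorithm 1** (Lyapunov-metric proximal method)
>
> 1. Set $V=W=I$, $\Phi=p\kappa$ and $(\delta,\rho,\beta)=(c_0/L,\ \kappa^{1/3},\ \kappa^{-2/3})$.
> 2. **Stage I.** While $\Phi>1/(4\kappa^2)$:
>    - Compute $\bar V$ and $\bar Z$. Set $U=\mathcal P_{\mathcal C}(\bar V)$ and $Z=\mathcal P_{\mathcal Z}(\bar Z)$.
>    - Obtain $R$ from $Z$ by Proposition 3.3. Set $A=Z+R+\delta W+\rho I$.
>    - Update $W\gets(A^{-1}+\kappa^{-1}I)^{-1}$, $V\gets(1-\delta)U+\delta V$ and $\Phi\gets\Phi/2$.
> 3. Set $W=2\mathcal P_\Omega(V)$ and $(\delta,\rho,\beta)=(1/16,1,0)$.
> 4. **Stage II.** While $\Phi>\epsilon^2/\kappa^2$: compute $\bar V$, then update $V\gets\mathcal P_{\mathcal C}(\bar V)$ and $\Phi\gets\Phi/2$.
> 5. Return $\mathcal P_\Omega(V)$.

### 3.4 Computation and memory costs

We solve (4) by accelerated proximal gradient steps in the norm $\|\cdot\|_W$. Congruence by $W^{-1/4}$ turns this norm into the Frobenius norm, so the proximal map of $-\log\det$ is a matrix function. Propositions 3.2 and 3.3 supply the gradients. A proximal step then costs $\tilde O(\sqrt{\rho\kappa})$ operations. Apart from the weights $w_j$, only a bounded number of matrices is stored, so the memory is $O(p^2\log(p\kappa))$.

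## 4 Convergence Analysis

We measure progress by the symmetrized Stein loss
$$J(V)=\operatorname{tr}(V\Sigma^\star)+\operatorname{tr}(V^{-1}X^\star)-2p.$$
With $\Delta=X^\star-V$ and $\Gamma=V^{-1}-\Sigma^\star$, define
$$\mathcal D(V,W)=\frac1\kappa\operatorname{tr}(\Delta W^{-1}\Delta)+\frac1\rho\operatorname{tr}(\Gamma W\Gamma).$$
One has $\mathcal D(V,V)\le2J(V)$, however far $V$ is from $X^\star$. This is why the Lyapunov metric permits a global analysis.

**Proposition 4.1.** *Let $V\in\mathcal C$, and let $W\in\mathcal M^p$ satisfy $I\preceq W\preceq3\kappa I$. Then*

$$J(\bar V)+\frac\delta\kappa\|\bar V-V\|_W^2+\frac\delta\rho\operatorname{tr}(HWH)+\beta\chi(\bar V)\le\delta\,\mathcal D(V,W)+2\beta p\eta^2.\tag{6}$$

*In either stage, if $\mathcal D(V,W)\le5\Phi$, then $\bar V$ and $\bar Z$ can be computed with $\tilde O(\sqrt{\rho\kappa})$ matrix operations.*

**Proposition 4.2.** *Throughout Stage I, $V\in\mathcal C$, $W\in\mathcal M^p\cap\mathcal C$, and*

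- (I1) $J(V)\le\Phi$;
- (I2) $\operatorname{tr}(\Delta W^{-1}\Delta)\le\kappa\Phi$;
- (I3) $W\preceq2V+2\rho I+F$ *for some symmetric $F$ with* $\|F\|_F^2\le\rho^2\Phi$.

*These conditions imply $\mathcal D(V,W)\le5\Phi$.*

The proofs are in Appendices A.4 and A.5. They lead to the main result, proved in Appendix A.6.

**Theorem 4.3.** *For every $\epsilon\in(0,1)$, Algorithm 1 returns a feasible point $X$ of Problem (1) with $\|X-X^\star\|_F\le\epsilon$. It uses*
$$\tilde O\big(\kappa^{2/3}+\kappa^{1/2}\log(1/\epsilon)\big)$$
*matrix operations.*

In particular, thresholding $X$ at $\epsilon$ recovers the support of $X^\star$ once every nonzero entry of $X^\star$ exceeds $2\epsilon$ in magnitude.

A polynomial dependence on $\kappa$ cannot be avoided. The following bound allows every scalar and function used by a method to be chosen with full knowledge of the instance.

**Theorem 4.4.** *Let $\kappa\ge64$, let $k\ge0$ be an integer, and put $h=k+1$. There is an instance of (1) with $\lambda=0$, $\mathcal E=\emptyset$, $S\succ0$ and $p=O(h^3)$, whose solution is strictly complementary and has condition number at most $\kappa+1$. There is also a feasible $X_0\ne X^\star$, with the same support as $X^\star$, for which the following holds. Every $X$ obtained from $I,\mathbf 1\mathbf 1^\top,S,X_0$ by $k$ matrix operations satisfies*
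$$\|X-X^\star\|_F\ge\tfrac13\exp\Big(-6\min\{h^{3/2}\kappa^{-1/2},\ h\kappa^{-1/4}\}\Big)\,\|X_0-X^\star\|_F.$$
*The instance can be chosen with $J(X_0)$ arbitrarily small.*

The proof is in Appendix A.7. Reducing the error by a factor $\epsilon\le1/10$ therefore requires $\Omega(\kappa^{1/3}+\kappa^{1/4}\log(1/\epsilon))$ operations in the worst case.

## 5 Conclusions and Discussions

Total positivity permits a polynomial improvement over accelerated gradient methods, using only operations on $p\times p$ matrices. It does not permit a method of this kind whose operation count is independent of both conditioning and dimension.

Several limitations remain. We have not determined the optimal exponent of $\kappa$. The lower bound is $1/3$, and the upper bounds are $1/2$ near the solution and $2/3$ globally. The lower bound does not cover methods that address individual coordinates or use random matrices. Finally, the logarithmic factors are large and we have run no experiments, so we make no claim that Algorithm 1 is faster than FPN in practice.

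## A Proofs

We use the following standard facts about a symmetric matrix $A$ with nonpositive off-diagonal entries. It is positive definite if and only if $Av>0$ for some $v>0$. In that case $A^{-1}\ge0$, and the *comparison principle* holds: if $Az\le0$ on a set $\mathcal F$ and $z\le0$ off $\mathcal F$, then $z\le0$. Below, $C$ denotes absolute constants.

### A.1 Proof of Proposition 3.1

For a vector $u$, write $\|u\|_A^2=u^\top Au$. For $y>0$ and any $z$, expanding both sides gives

$$\|yz\|_A^2=\sum_{a<b}|K_{ab}|\,y_ay_b(z_a-z_b)^2+\sum_ay_a(Ay)_az_a^2.\tag{7}$$

The same identity holds with $K$ in place of $A$.

Fix $j<m$, and put $t=2^j$, $w=w_j$ and $y=wv$. Since $(A+tI)v\ge tv$, we have $0<w\le1$. Also $Ay=t(v-y)$. Apply (7) with $z=u/v$, and compare with the identity for $K$ and $v$. This gives

$$\|wu\|_A^2\le\|u\|_K^2+t\sum_a w_a(1-w_a)u_a^2.\tag{8}$$

Applying (7) with $z=u/y$, and then using (8), gives

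$$t\sum_a(1-w_a)u_a^2\le\|u\|_A^2,\qquad\|wu\|_A^2\le2\|u\|_A^2.\tag{9}$$

Both inequalities in (9) also hold for $w=\mathbf 1$.

*Upper bound.* By (8), $\|wu\|_{A+tI}^2\le\|u\|_{K+tI}^2$. Inverting shows that the $j$-th term of $M_i$ is at most $(A+2^jI)^{-1}$. The last term is at most $2(A+2^mI)^{-1}$, because $D\preceq2^mI$. Now sum over $j\ge i$.

*Lower bound.* For $i\le j\le m$, set $u_j=(w_{j+1}-w_{j-1})u$, reading $w_{i-1}$ as $0$ and $w_{m+1}$ as $\mathbf 1$. Then $\sum_jw_ju_j=u$ by telescoping.

By (9), $\|u_j\|_K^2\le8\|u\|_A^2$. For $j>i$ we have $(w_{j+1}-w_{j-1})^2\le(1-w_{j+1})+(1-w_{j-1})$, so (9) gives $2^j\|u_j\|_2^2\le\frac52\|u\|_A^2$. For $j=i$ we have $\|u_i\|_2\le\|u\|_2$. In both cases,
$$\|u_j\|_{K+2^jI}^2\le11\|u\|_{A+2^iI}^2.$$
With $r=(A+2^iI)u$, Cauchy–Schwarz now gives
$$r^\top u=\sum_j(w_jr)^\top u_j\le(r^\top M_ir)^{1/2}\big(11(m+1)\,r^\top u\big)^{1/2},$$
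which is the lower bound. ∎

### A.2 Proof of Proposition 3.2

Regard matrices as vectors indexed by $[p]^2$. Dropping the symmetry constraint does not change $T$, by uniqueness, and the output can be symmetrized. Let $\Lambda=6\kappa$ and $v=(K-I)^{-1}\mathbf 1$. Since $2I\preceq K\preceq\Lambda I$,
$$Kv\ge v,\qquad\Lambda^{-1}\le v\le p,\qquad|K|v\le2\Lambda v.$$

*Linear systems.* Suppose $0\le D\le2^mI$ with $2^m\le\mathrm{poly}$. Applying $M_i$ takes $O(m)$ operations. By Proposition 3.1, $M_{i+1}$ preconditions $A+2^iI$, and $M_0$ preconditions $A$, with condition number $O(m^2)$.

Richardson iteration therefore computes $w_{m-1},\dots,w_0$ in turn and then solves $Ax=b$. It reaches relative accuracy $1/\mathrm{poly}$ in $\tilde O(1)$ operations. Errors in the weights do not accumulate: $M_i\succeq I/\mathrm{poly}$, so small enough inverse-polynomial errors change $M_i$ by a factor of at most two.

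*Supersolutions.* Call $z$ a supersolution if $z=G$ at the diagonal positions, while $z\ge G$ and $Kz\ge Y$ at the other positions. The minimizer $T$ is a supersolution, with $KT=Y$ wherever $T>G$. Comparison on $\{T>z\}$ shows that every supersolution satisfies $z\ge T$.

Let $v^\circ$ be $v$ with its diagonal positions set to zero. At the other positions $Kv^\circ\ge v$. Therefore:

(∗) If $y$ is a supersolution and $|z-y|\le\xi v^\circ$, then $z+2\Lambda\xi v^\circ$ is a supersolution.

Resetting the diagonal of $T_0$ and applying (∗) with $y=T$ yields a supersolution $z$ with $z-T\le3\Lambda^2rv$.

*One step.* Suppose $z$ is a supersolution and $e=z-T\le2\tau v$. Let $s=Kz-Y$, and define the free set $\mathcal F=\{z-G>\tau v\}$. On $\mathcal F$ put $D=\operatorname{diag}(s/(\tau v))$. Let $h$ vanish off $\mathcal F$ and solve $(K+D)h=s$ on $\mathcal F$.

Comparison gives $0\le h\le\tau v$, so $z-h\ge G$. On $\mathcal F$ we have $s-Kh=Dh\ge0$, and off $\mathcal F$ we have $Kh\le0$. Thus $z-h$ is a supersolution.

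Let $d=e-\tau v$. Off $\mathcal F$, $d\le0$. On $\mathcal F$, $Kd\le Ke\le s$ and $Dd\le s$. Comparison gives $d\le2h$, and hence
$$z-h-T\le\tfrac12(e+\tau v)\le\tfrac32\tau v.$$

*Computing the step.* Take a power of two $B\in[400\Lambda^2,800\Lambda^2]$. Let $\bar D=\min(D,B)$ on $\mathcal F$ and $\bar D=B$ elsewhere. Put $t=\tau v\mathbf 1_{\mathcal F}$ and $\bar h=(K+\bar D)^{-1}\bar Dt$. Again $0\le\bar h\le\tau v$.

Where $\bar D=B$, the defining equations show that both $|h-t|$ and $|\bar h-t|$ are at most $2\Lambda\tau v/B$. Elsewhere $(K+\bar D)(h-\bar h)=0$. By comparison, $|h-\bar h|\le\tau v/(100\Lambda)$.

The linear solver thus gives $h$ within $\xi v^\circ$, where $\xi=\tau/(50\Lambda)$. Applying (∗) yields a supersolution with error at most $1.56\,\tau v$. We may therefore replace $\tau$ by $0.8\tau$, and $\tilde O(1)$ steps complete the proof. ∎

### A.3 Proof of Proposition 3.3

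Put $\theta=m/(N+m)$ and $l=\log(1+m/N)=-\log(1-\theta)$. Differentiation gives
$$g_N=N(2l-\theta)\in[0,2Nl],\qquad g_{NN}=2l-2\theta-\theta^2\in[0,2l],$$
$$g_m=N(1-\theta),\qquad g_{mm}=-(1-\theta)^2,\qquad g_{Nm}=1-\theta^2.$$
Also $n\ge\eta$, $|n'|\le1$ and $0\le nn''\le1$.

*Convexity and smoothness.* The maximand in (3) is convex in $X$ and vanishes at $u=0$. So $\phi$ is convex and nonnegative.

For $m\le\eta^{-2}$,
$$g_{NN}n'^2+g_Nn''+\frac{g_{Nm}^2n'^2}{|g_{mm}|}\le4l+4\le L.$$
Thus $g(n(x),m)-\frac L2x^2$ is jointly concave, and it is nondecreasing in $m$. Substitute $y=u^2$ and recall that $\sqrt{y_iy_j}$ is concave. The maximand minus $\frac L2\|X\|_F^2$ is then jointly concave in $(X,y)$. Hence $\phi-\frac L2\|\cdot\|_F^2$ is concave, and $\nabla\phi$ is $L$-Lipschitz.

Since $g\le Nm$ and $n(x)\le|x|+2\eta$, the maximand at $X^\star$ is at most
$$-u^\top X^\star u+2\eta p\|u\|_2^2+2\eta\sqrt p\,\|u\|_2\le2p\eta^2.$$

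*The maximizer.* Write $N_{ij}=n(X_{ij})$ and $w_{ij}(m)=N_{ij}^2/(N_{ij}+m)$, evaluated below at $m=u_iu_j$. Consider the equations

$$E_i(u):=(X_{ii}+u_i^2)u_i-\sum_{j\ne i}w_{ij}u_j=\mu.\tag{10}$$

These are the stationarity conditions of (3), with the upper bound removed and $2\eta u_i$ replaced by $2\mu u_i$. As a function of $y$, that objective is strictly concave, tends to $-\infty$ at infinity, and has infinite slope at $y_i=0$. So (10) has a unique positive solution $u(\mu)$ for each $\mu>0$.

From $\|X\|_F\le\eta^{-1}$ we get $|u_i^3-\mu|\le2p\eta^{-1}\|u\|_\infty$. It follows that $u(\eta)<\eta^{-1}\mathbf 1$, so $u(\eta)$ is the maximizer in (3). It also follows that $u(\eta^{-6})=\eta^{-2}(1+O(p\eta^3))\mathbf 1$.

The Jacobian $E'$ is symmetric, with off-diagonal entries $-N_{ij}(1-\theta_{ij})^2\le0$. At $u=u(\mu)$,
$$E'(u)u=\mu\mathbf 1+a,\qquad a_i=2u_i^3+2\sum_{j\ne i}|w_{ij}'|\,u_iu_j^2.$$
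So $E'(u)$ is an *M*-matrix, and $0\le\mu\,du/d\mu\le u$.

Since $mw''\le2|w'|$, we have $|E''(\tilde u)[h,h']|\le Ca$ whenever $u/2\le\tilde u\le2u$ and $|h|,|h'|\le u$. Suppose $|\tilde u-u|\le\xi u$, with $\xi$ below an absolute constant. Then $E'(\tilde u)u\ge a/2$, and the Newton iterate $u^+$ from $\tilde u$ satisfies
$$|u^+-u|\le C\xi^2E'(\tilde u)^{-1}a\le2C\xi^2u.$$
We can therefore reduce $\mu$ by a constant factor per Newton step, from $\eta^{-6}$ to $\eta$. This gives $u(\eta)$ to relative accuracy $1/\mathrm{poly}$ in $\tilde O(1)$ operations. The entries of $\nabla\phi$ are $-u_i^2$ and $g_Nn'$, which proves part 1.

*The correction.* Multiply (10) at $\mu=\eta$ by $u_i$, sum over $i$, and substitute in (3). Since $g-mg_m=N^2(l-\theta)\ge\frac12N^2\theta^2$, we obtain
$$2\phi(X)\ge\sum_{i\ne j}(N_{ij}-w_{ij})^2+\sum_iu_i^4.$$
For $X\in\mathcal Z$, put $R_{ii}=u_i^2$ and $R_{ij}=\max(|X_{ij}|-w_{ij},0)$. Then $\|R\|_F^2\le2\phi(X)$, $X+R\in\mathcal Z$ and $(X+R)u>0$. Using the approximate $u$ preserves all signs, and adding $\eta I$ absorbs its error. ∎

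### A.4 Proof of Proposition 4.1

We first record some properties of the convex function $J$. For any $V\succ0$,
$$J(V)=\langle\Delta,\Gamma\rangle=\operatorname{tr}(\Delta V^{-1}\Delta\Sigma^\star)=\operatorname{tr}(\Gamma V\Gamma X^\star).$$
If $V\in\mathcal C$, then $\|\Gamma\|\le1$. Moreover, for $M\in\{V,X^\star\}$,

$$\operatorname{tr}(\Delta M^{-1}\Delta)\le\kappa J,\quad\operatorname{tr}(\Gamma M\Gamma)\le J,\quad\|\Delta\|_F^2\le\kappa^2J,\quad\|\Gamma\|_F^2\le J.\tag{11}$$

In an eigenbasis of any $V\succ0$, we have $J=\sum_i(v_i\Sigma^\star_{ii}+X^\star_{ii}/v_i)-2p$. Each summand is convex in $v_i$, with its minimum in $[1,\kappa]$. Hence $J(\mathcal P_{\mathcal C}V)\le J(V)$.

Also $J=\sum(\nu+\nu^{-1}-2)$ over the eigenvalues $\nu$ of $V\Sigma^\star$, so $V\succeq I/(J+2)$. Finally, $\sqrt J=\|V^{-1/2}\Delta(\Sigma^\star)^{1/2}\|_F$ is poly-Lipschitz on $\mathcal C$.

*The inequality.* Decompose
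$$J(\bar V)=\langle X^\star-\bar V,\bar V^{-1}-\bar T\rangle+\langle X^\star-\bar Z,\bar T-\Sigma^\star\rangle+\langle\bar V-\bar Z,\Sigma^\star-\bar T\rangle.$$

By (4), $\bar V^{-1}-\bar T$ is the gradient at $\bar V$ of $\frac\delta\kappa\|\cdot-V\|_W^2+\beta\chi$. Convexity bounds the first term by
$$\frac\delta\kappa\big(\|\Delta\|_W^2-\|\bar V-V\|_W^2\big)+\beta\big(\chi(X^\star)-\chi(\bar V)\big).$$

The second term is nonpositive, by (2) and the optimality of $\bar T$. By (5) and convexity, the third is at most $\frac\delta\rho\big(\operatorname{tr}(\Gamma W\Gamma)-\operatorname{tr}(HWH)\big)$.

The arithmetic-geometric mean inequality in an eigenbasis of $W$ gives $\|\Delta\|_W^2\le\operatorname{tr}(\Delta W^{-1}\Delta)$. This proves (6).

*The cost.* We use [23, Proposition 4]. Suppose the smooth part of $\Psi$ is $\mu$-strongly convex and $(\mu/\gamma)$-smooth in a Euclidean norm. With exact proximal maps and gradient errors $e_i$, accelerated proximal gradient satisfies

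$$\sqrt{\Psi(x_k)-\min\Psi}\le(1-\sqrt\gamma)^{k/2}\Big(\sqrt{2(\Psi(x_0)-\min\Psi)}+\sqrt{2/\mu}\sum_{i\le k}\frac{\|e_i\|}{(1-\sqrt\gamma)^{i/2}}\Big).\tag{12}$$

The squared dual norm of $\|\cdot\|_W$ is $\operatorname{tr}(TW^{1/2}TW^{1/2})\le\operatorname{tr}(TWT)$. Thus $\psi$ is $\rho/(2\delta)$-smooth in $\|\cdot\|_W$. The term $\beta\chi$ is $3\beta\kappa(L+1)$-smooth, and $\beta\kappa\le\rho$. With $\mu=2\delta/\kappa$, we get $1/\gamma=\tilde O(\rho\kappa)$.

In both stages the right side of (6) is at most $6\delta\Phi$. Hence $\|\bar V-V\|_F$ and $\|H\|_F$ are at most $\mathrm{poly}\cdot\sqrt\Phi$, and $\bar V\succeq I/\mathrm{poly}$. As $\nabla\Psi(\bar V)=0$, it follows that $\Psi(V)-\Psi(\bar V)\le\mathrm{poly}\cdot\Phi$.

Start at $x_0=V$. By (12) and induction, every query point is within $\mathrm{poly}\cdot\sqrt\Phi$ of $\bar V$. So $\nabla\psi$ at that point is within $\mathrm{poly}\cdot\sqrt\Phi$ of $V^{-1}$, and Proposition 3.2 applies with $T_0=V^{-1}$. The query points have norm at most $(p\kappa L)^{O(1)}$, which is below $\eta^{-1}$ for large $c$. So Proposition 3.3 applies in Stage I, where $\Phi\ge1/\mathrm{poly}$.

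Each gradient is thus obtained within $\sqrt\Phi/\mathrm{poly}$ in $\tilde O(1)$ operations. By (12), $\tilde O(\sqrt{\rho\kappa})$ steps give $\bar V$. One more evaluation of $\nabla\psi$ gives $\bar Z$. ∎

### A.5 Proof of Proposition 4.2

Recall that $\kappa=\rho^3$, $\beta=\rho^{-2}$ and $\rho\ge2$. The invariants hold initially, with $F=0$. Assume that they hold before an iteration. By (I3) and (11),
$$\operatorname{tr}(\Gamma W\Gamma)\le2\Phi+2\rho\Phi+\|F\|_F\|\Gamma\|_F\le4\rho\Phi.$$
So $\mathcal D\le5\Phi$, and the right side of (6) is at most $6\delta\Phi$.

*Consequences of the step.* By (6), $\operatorname{tr}(HWH)\le6\rho\Phi$ and $\chi(\bar V)\le6\delta\rho^2\Phi$. Since $W\preceq\kappa I$, (5) gives $\|\bar V-\bar Z\|_F^2\le24\delta^2\rho^2\Phi$. Since $\phi$ is nonnegative and $L$-smooth, and $\delta\le1/L$,
$$\phi(\bar Z)\le2\phi(\bar V)+L\|\bar V-\bar Z\|_F^2\le36\delta\rho^2\Phi.$$
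With $Q=\delta\rho^{-2}HWH\succeq0$, we also have
$$\bar Z+\delta W+Q=\bar V+\delta(I-H/\rho)W(I-H/\rho)\succeq\mathcal P_{\mathcal C}(\bar V)-I.$$

Now allow for the computation errors, and use $\rho\ge2$. There is $\Xi=C\delta\Phi$ such that the computed matrices, with $E=Z+R-U$, satisfy

$$J(U)\le\Xi,\qquad\|E\|_F^2\le\rho^2\Xi,\qquad\operatorname{tr}Q\le\Xi/\rho,\qquad A-R+Q\succeq U.\tag{13}$$

Let $V^+$ and $W^+$ be the updated matrices. We have $A\in\mathcal M^p$ and $A\succeq\rho I$. Hence $W^+=\kappa I-\kappa^2(A+\kappa I)^{-1}$ lies in $\mathcal M^p\cap\mathcal C$, and $W^+\preceq A$.

We now prove (I1)–(I3) with $C\delta\Phi$ in place of $\Phi$. This suffices when $c_0$ is small.

*Conditions (I1) and (I3).* Convexity gives $J(V^+)\le\Xi+\delta\Phi$. Moreover,
$$W^+\preceq U+E+\delta(2V+2\rho I+F)+\rho I\preceq2V^++2\rho I+(E+\delta F),$$
and $\|E+\delta F\|_F^2\le C\rho^2\delta\Phi$.

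*Condition (I2).* The correction $R$ need not be positive semidefinite, so it could lower the metric in important directions. Its sign limits this effect.

Put $s_i=\sqrt{Q_{ii}}$, so that $|Q|\le ss^\top$. For any vector $y$, the inequality $R\ge0$ gives $y^\top Ry+|y|^\top R|y|\ge0$. Also $A\in\mathcal Z$ gives $|y|^\top A|y|\le y^\top Ay$. Evaluate the last inequality of (13) at $y$ and at $|y|$, add, and use $U\succeq0$:

$$y^\top Uy\le2y^\top Ay+2(s^\top|y|)^2.\tag{14}$$

Let $B=X^\star-Z-R$, $Y=A^{-1}B$ and $q=\langle B,Y\rangle=\operatorname{tr}(Y^\top AY)$. Then $Y=A^{-1}M-I$, where $M=X^\star+\delta W+\rho I$ is an *M*-matrix of norm at most $2\kappa$. We have $A^{-1}\ge0$, and $|M|=2\operatorname{diag}(M)-M$ has norm at most $4\kappa$. Therefore
$$\big\|\,|Y|\,\big\|\le4\kappa/\rho+1\le5\rho^2.$$

Summing (14) over the columns of $Y$ gives
$$\operatorname{tr}(Y^\top UY)\le2q+50\rho^4\operatorname{tr}Q\le2q+50\kappa\Xi.$$
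Since $B=(X^\star-U)-E$, Cauchy–Schwarz with (11) and (13) yields
$$q\le\sqrt{\kappa\Xi}\,\sqrt{2q+50\kappa\Xi}+\sqrt{\rho\,\Xi}\,\sqrt q.$$
It follows that $q\le16\kappa\Xi$.

Finally, $\Delta^+=X^\star-V^+=(1-\delta)(B+E)+\delta\Delta$. Using $A\succeq\rho I$, $A\succeq\delta W$ and (I2),
$$\|A^{-1/2}\Delta^+\|_F\le\sqrt q+\sqrt{\rho\,\Xi}+\sqrt{\delta\kappa\Phi}.$$
By (11), $\kappa^{-1}\|\Delta^+\|_F^2\le\kappa J(V^+)$. As $(W^+)^{-1}=A^{-1}+\kappa^{-1}I$, we conclude that $\operatorname{tr}\big(\Delta^+(W^+)^{-1}\Delta^+\big)\le C\kappa\delta\Phi$. ∎

### A.6 Proof of Theorem 4.3

Stage I has $O(\log(p\kappa))$ iterations. By Propositions 4.1 and 4.2, each costs $\tilde O(\kappa^{2/3})$ operations.

At the end of Stage I, (11) gives $\|V-X^\star\|_F\le1/2$, and projection onto $\Omega$ preserves this bound. The metric in Stage II is therefore an *M*-matrix with $X^\star\preceq W\preceq3X^\star$.

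By (11), $\mathcal D(V,W)\le4J(V)$ for every $V\in\mathcal C$. So if $J(V)\le\Phi$, then (6) gives $J(\mathcal P_{\mathcal C}\bar V)\le\Phi/4$, and the computed iterate has loss at most $\Phi/2$. Stage II has $O(1+\log(1/\epsilon))$ iterations, each costing $\tilde O(\sqrt\kappa)$ operations.

At termination, $\|\mathcal P_\Omega(V)-X^\star\|_F\le\kappa\sqrt\Phi\le\epsilon<1$. The output is therefore positive definite and feasible. ∎

### A.7 Proof of Theorem 4.4

*Construction.* Let $n=4h$. Let $\mathbb L=\mathbb L_0\oplus\mathbb L_1$, where each summand is $\mathbb F_2^d$ with $n+2<2^d\le2n+4$. Subscripts of $\mathbb L$ are read modulo 2. For $b\in\mathbb L$, define the matrix $P_b(x,y)=(-1)^{b\cdot(x+y)}$, indexed by $\mathbb L$. The matrices $P_b/|\mathbb L|$ are mutually orthogonal projections with sum $I$, and entrywise products satisfy $P_b\odot P_{b'}=P_{b+b'}$.

We use $n+2$ blocks of size $|\mathbb L|$, indexed by $0,\dots,n+1$, with matrix units $E_{ij}$. Thus $p=O(h^3)$. Write $F_{ij}=E_{ij}+E_{ji}$. Choose distinct nonzero $b_i\in\mathbb L_{i+1}$, and let $Q_i=|\mathbb L|^{-1}\sum_{b\in\mathbb L_i}P_b\ge0$. With $\vartheta=(\kappa-1)/(\kappa+1)$ and block indices modulo $n+2$, define
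$$\Theta=I-\frac\vartheta2\sum_iF_{i,i+2}\otimes Q_i,\qquad N=\sum_{t=1}^nF_{t-1,t}\otimes\tfrac12\big(P_0+P_{b_{t-1}+b_t}\big),$$
$$B_t=F_{t-1,t}\otimes\big(P_{b_{t-1}}+P_{b_t}\big)\quad(1\le t\le n),\qquad B_0=B_{n+1}=0.$$

The matrix $\Theta$ is an *M*-matrix with condition number at most $\kappa$. The matrix $N$ has entries in $\{0,1\}$. The matrices $B_1,\dots,B_n$ are orthogonal, have equal norms, and are supported on the support of $N$.

*What $k$ operations can reach.* Let $\mathcal V_r$ be spanned by the following matrices $E_{ij}\otimes P_b$.

- If $i=j$, allow every $b$.
- If $i\ne j$ have equal parity, allow $b\in\mathbb L_i$.
- If $i$ and $j$ have opposite parity, allow $0$. Allow $b_i$ when $r\ge2i+1$, or when $r=2i$ and $j=i-1$. Allow $b_j$ by the symmetric rule. Allow $b_i+b_j$ when $|i-j|=1$ as integers, or when $r\ge2\max(i,j)+1$.

These spaces increase with $r$ and are closed under transposition.

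For even $r$, the labels allowed at each $(i,j)$ form a subgroup of $\mathbb L$. So $\mathcal V_r$ is closed under entrywise products, and hence under entrywise functions.

For odd $r$, the pairs allowed for each $b$ form an equivalence relation. For $b=0$ it is the complete relation. For $b\in\mathbb L_s\setminus\{0\}$, its only nontrivial class consists of the blocks of parity $s$, together with $t$ if $b=b_t$ and $r\ge2t+1$. Any other $b$ joins at most two blocks. So $\mathcal V_r$ is a matrix algebra. It is then also closed under inverses, matrix functions and Lyapunov solutions $\int_0^\infty e^{-tW}Ye^{-tW}dt$.

One operation therefore leads from $\mathcal V_r$ into $\mathcal V_{r+1}$. Moreover, $I,\mathbf 1\mathbf 1^\top,\Theta,N\in\mathcal V_0$, while $B_t\in\mathcal V_{2t}$ and $B_t\perp\mathcal V_{2t-2}$.

*A tridiagonal Hessian.* Let $\Sigma=\Theta^{-1}$. On the character $b_t$, $\Sigma$ acts as the identity on the blocks with the parity of $t$. On the other blocks it acts as $(I-\vartheta P)^{-1}$, where $P$ is the simple random walk on a cycle of length $2h+1$. Let $\alpha_0$ and $\alpha_1$ be the diagonal and neighboring entries of this inverse. Since
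$$N\odot(F_{t,t-1}\otimes P_{b_t})=\tfrac12B_t,\qquad N\odot(F_{t,t+1}\otimes P_{b_t})=\tfrac12B_{t+1},$$
we obtain
$$N\odot(\Sigma B_t\Sigma)=\alpha_0B_t+\frac{\alpha_1}2(B_{t-1}+B_{t+1}).$$
By parity, $N$ and $\Sigma B_t\Sigma$ vanish on the support of $\Theta$.

We have $0<\alpha_0-\alpha_1\le\alpha_0-\vartheta\alpha_1=1$. The constant eigenvector gives $\alpha_0\ge\kappa/(6h)$. Comparison with the walk on $\mathbb Z$ gives $\alpha_0\ge(1-\vartheta^2)^{-1/2}\ge\sqrt\kappa/2\ge4$. Define $\zeta\in(0,1)$ by $\zeta+\zeta^{-1}=2\alpha_0/\alpha_1$. Then

$$\log\frac1\zeta=2\operatorname{artanh}\sqrt{\frac{\alpha_0-\alpha_1}{\alpha_0+\alpha_1}}\le\frac{2.2}{\sqrt{\alpha_0}}\le6\min\big\{\sqrt{h/\kappa},\ \kappa^{-1/4}\big\}.\tag{15}$$

Put $x_t=(-1)^t(\zeta^t-\zeta^{2n+2-t})$ and $B=\sum_{t=1}^nx_tB_t$. Then $N\odot(\Sigma B\Sigma)=\sigma B_1$ for a scalar $\sigma$. The sequence $|x_t|$ is decreasing, and $|x_{t+h}|\ge\frac12\zeta^h|x_t|$ for $t\le2h$. Hence

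$$\operatorname{dist}_F(B,\mathcal V_{2h})\ge\zeta^h\|B\|_F/\sqrt8.\tag{16}$$

*The instance.* For small $\tau>0$, set $X_0=\Theta-\tau N$, and let $N_0$ be the indicator of its zero entries. Define
$$S=X_0^{-1}-\tau^2\sigma B_1-\tau N_0\in\mathcal V_2,\qquad X_1=X_0+\tau^2B.$$
Then $S\succ0$, and $X_1$ has the sign pattern of $X_0$. The matrix $S-X_1^{-1}$ is $O(\tau^3)$ on the support of $X_0$ and $-\tau+O(\tau^2)$ elsewhere. So $X_1$ solves (1) for some $S'=S+O(\tau^3)$. Adding the optimality conditions for $S$ and $S'$ gives
$$\frac{\|X_1-X^\star\|_F^2}{\|X_1\|\,\|X^\star\|}\le J(X_1)\le\langle S-S',X_1-X^\star\rangle.$$
Therefore $X^\star=X_0+\tau^2B+O(\tau^3)$. For small $\tau$, this gives the stated support, condition number and strict complementarity, and $J(X_0)\to0$.

Any $X$ produced by $k$ operations lies in $\mathcal V_{k+2}\subseteq\mathcal V_{2h}$, as does $X_0$. Since $\sqrt8<3$, the bound follows from (15) and (16) for small enough $\tau$. ∎

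## References

[1] J.-F. Cai, J. V. de M. Cardoso, D. P. Palomar, and J. Ying, "Fast projected Newton-like method for precision matrix estimation under total positivity," *NeurIPS*, 2023. arXiv:2112.01939.

[2] M. Slawski and M. Hein, "Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields," *Linear Algebra Appl.*, vol. 473, 2015.

[3] S. Lauritzen, C. Uhler, and P. Zwiernik, "Maximum likelihood estimation in Gaussian models under total positivity," *Ann. Statist.*, vol. 47, 2019.

[4] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, vol. 11, 2017.

[5] Z. Deng and A. M.-C. So, "A fast proximal point algorithm for generalized graph Laplacian learning," *ICASSP*, 2020.

[6] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Adaptive estimation of graphical models under total positivity," *ICML*, 2023.

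[7] G. Shalom, E. Treister, and I. Yavneh, "pISTA: Preconditioned iterative soft thresholding algorithm for graphical lasso," arXiv:2205.10027.

[8] D. Guillot, B. Rajaratnam, B. Rolfs, A. Maleki, and I. Wong, "Iterative thresholding algorithm for sparse inverse covariance estimation," *NeurIPS*, 2012.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[11] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265.

[12] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154.

[13] L. Chen, R. Peng, and D. Wang, "2-norm flow diffusion in near-linear time," *FOCS*, 2021.

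[14] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Math. Oper. Res.*, vol. 1, 1976.

[15] B. L. Buzbee, F. W. Dorr, J. A. George, and G. H. Golub, "The direct solution of the discrete Poisson equation on irregular regions," *SIAM J. Numer. Anal.*, vol. 8, 1971.

[16] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Review*, vol. 34, 1992.

[17] M. Filoche and S. Mayboroda, "Universal mechanism for Anderson and weak localization," *PNAS*, vol. 109, 2012.

[18] D. N. Arnold, G. David, M. Filoche, D. Jerison, and S. Mayboroda, "Localization of eigenfunctions via an effective potential," *Comm. Partial Differential Equations*, vol. 44, 2019.

[19] R. Chandrasekaran, "A special case of the complementary pivot problem," *Opsearch*, vol. 7, 1970.

[20] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, "Perron–Frobenius theory in nearly linear time," *SODA*, 2019.

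[21] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[22] M. Lichter, I. Ponomarenko, and P. Schweitzer, "Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm," *LICS*, 2019.

[23] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NeurIPS*, 2011.
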